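# Which capital paths are optimal in an aggregative model with heterogeneous agents and elastic labor?

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper characterizes the optimal capital paths of the one-sector Ramsey model with unequal discount factors, elastic labor, normal leisure and constant returns. Among smooth economies with nondegenerate curvature, a positive sequence is optimal for some choice of the primitives if and only if it has finite total variation and a positive limit. If utility must also be bounded below, finite total variation is replaced by geometric convergence. Two types of consumers suffice. Capital may therefore overshoot the steady state by any factor, cross it in every period, or never leave it. None of this is possible with inelastic labor.

## 1. Introduction

A turnpike theorem says where an optimal program ends up, but little about the way there. In the one-sector model with a representative consumer, monotonicity fills the gap: capital moves in one direction only. Elastic labor changes this only through strong income effects. Sorger (2018) constructs cycles and chaos, and Iwasa and Sorger (2018) show that cycles require leisure to be inferior.

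Less is known when consumers discount the future at different rates. Bewley (1982) proves an exponential turnpike theorem for smooth economies whose highest discount factor is close to one. For one sector and inelastic labor, Le Van and Vailakis (2003) show that capital converges to the steady state $k^s$ of the most patient consumers, although the optimal path from $k^s$ is not constant. This is a twisted turnpike (see Mitra, 1979). Becker (2012) solves a two-consumer logarithmic example and finds that capital is eventually monotone.

Le Van, Nguyen and Vailakis (2007), henceforth LNV, extend the convergence theorem to elastic labor, with leisure normal and utility bounded below. They close by observing that capital may fluctuate, at least in the early periods. Later work on their model has mainly concerned existence of equilibrium (Goenka et al., 2012; Goenka and Nguyen, 2020).

Our aim is to determine exactly which fluctuations can occur. We assume constant returns, normal leisure and the usual smoothness and Inada conditions. Let $\zeta<1$ be the ratio of the second-highest discount factor to the highest. The results are as follows.

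1. The optimal paths of nondegenerate economies (Assumption N below) are exactly the positive sequences with a positive limit and finite *length* $\sum_t|k_{t+1}-k_t|$. The two discount factors used to generate such a sequence can be prescribed.
2. If utility is also bounded below, the optimal paths are exactly the positive sequences that converge geometrically to a positive limit.
3. If utility is bounded below, with or without nondegeneracy, every optimal path is a monotone sequence plus a fluctuation $b_t$ with $\sum_t\zeta^{-t}|b_t|<\infty$. Conversely, every positive sequence that differs from a positive constant by such a fluctuation is optimal in some economy with this $\zeta$.

In particular, the constant path at $k^s$ can be optimal, contrary to the conclusion of Remark 5 in LNV. With inelastic labor, by contrast, capital never rises to $k^s$, and under non-increasing absolute risk aversion it turns at most once.

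The question belongs to the inverse optimal growth tradition of Kurz (1969), Boldrin and Montrucchio (1986) and Mitra and Sorger (1999). That literature rationalizes stationary policies. Here the dynamics are nonstationary, and their only source is the fading weight of the impatient consumers.

Instead of the reduced form used by LNV, we work with demands at a given marginal utility of income (Browning et al., 1985). These can be compared across dates even at corners where a consumer does not work. The main step bounds the cumulative shortfall of the interest rate below its long-run level by the leisure that impatient consumers still have to give up. The same comparisons prove convergence without a lower bound on utility. For the converse we split consumption and leisure into a rising part, given to the patient consumers, and a falling part, given to the others.

Section 2 sets out the economy and Section 3 studies the planner's problem. Section 4 contains the main results. Two auxiliary proofs are in Appendix A and the constructions are in Appendix B.

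## 2. The model

There are $m$ consumers, each endowed with one unit of time per period. Consumer $i$ ranks sequences of consumption and leisure by $\sum_t\beta_i^tu^i(c_{i,t},l_{i,t})$, where $\beta_i\in(0,1)$. Let $f(k,L)=F(k,L)+(1-\delta)k$ with $\delta\in(0,1)$. A path from $k_0>0$ is feasible if $c_{i,t},k_t\ge0$, $l_{i,t}\in[0,1]$ and

$$\sum_i c_{i,t}+k_{t+1}\le f(k_t,L_t),\qquad L_t=m-\sum_i l_{i,t}.$$

The following assumptions are maintained throughout.

**Assumption U1.** $u^i:\mathbb R^2_+\to\mathbb R\cup\{-\infty\}$ is continuous, nondecreasing and concave. On $\mathbb R^2_{++}$ it is finite, $C^2$, strictly increasing and strictly concave.

**Assumption U2.** $\lim_{c\to0}u^i_c(c,l)=\infty$ for $l>0$, and $\lim_{l\to0}u^i_l(c,l)=\infty$ for $c>0$.

**Assumption U3.** Leisure is normal: $u^i_{cc}/u^i_c\le u^i_{cl}/u^i_l$.

**Assumption F1.** $F:\mathbb R^2_+\to\mathbb R_+$ is continuous, concave and homogeneous of degree one. It is $C^2$ and strictly increasing on $\mathbb R^2_{++}$, and $F(\cdot,1)$ is strictly concave.

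**Assumption F2.** $F_k(0+,1)=\infty$, $F_k(\infty,1)=0$, and $F_L(k,0+)=\infty$ for $k>0$.

Two further assumptions are used only where stated.

**Assumption N** (nondegeneracy). On $\mathbb R^2_{++}$ each $u^i$ has a negative definite Hessian and $F_{kk}<0$. Moreover $\frac{d}{dx}u^i(x,x)\to\infty$ as $x\to0$.

**Assumption B** (utility bounded below). $u^i(0,0)=0$ for all $i$.

**Remark 1.** LNV impose U1–U3 and B, together with a constant sign for $u^i_{cl}$ and a condition along the diagonal that we do not need. They also allow decreasing returns. Except in Example 1 we treat constant returns only, the case of their own example.

Let $\beta=\max_i\beta_i$. The *patient* consumers form the set $I_1=\{i:\beta_i=\beta\}$. The others form $I_2$, which is assumed nonempty. Put $m_j=\#I_j$, $\beta'=\max_{I_2}\beta_i$ and $\zeta=\beta'/\beta$.

The return $R=f_k$ and the wage $w=f_L$ depend only on $x=k/L$. The return is strictly decreasing in $x$ and the wage strictly increasing. Let $\bar x$ solve $\beta f_k(\bar x,1)=1$, and let $\bar w$ be the corresponding wage. Then $f(\bar x,1)=\bar x/\beta+\bar w>\bar x$. The long-run share of capital in $f$ is
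$$\kappa=\frac{\bar x}{\beta f(\bar x,1)}\in(0,1).$$

We write $\Delta a_t=a_t-a_{t-1}$. The letter $M$ denotes a positive constant that does not depend on $t$ and may change from line to line.

## 3. Planner's problem

Given weights $\lambda_i>0$, the planner solves

$$\max\ \sum_i\lambda_i\sum_{t=0}^\infty\beta_i^tu^i(c_{i,t},l_{i,t})\quad\text{over feasible paths from }k_0. \tag{P}$$

Feasible paths are uniformly bounded, and small constant positive bundles are feasible. The usual compactness argument therefore gives a solution with finite welfare. The weights are counted among the primitives of an economy.

### 3.1. Preliminary results

For $\theta,w>0$, the *demand* of consumer $i$ at $(\theta,w)$ is a maximizer of $\theta u^i(c,l)-c-wl$ on $\mathbb R_+\times[0,1]$. We denote its utility level by $v$. At a strictly positive demand, $\theta=1/u^i_c$.

**Lemma 1.**

*(i) The demand is unique when it exists, and its existence does not depend on $w$. It is either $(0,0)$ or strictly positive, and it is strictly positive under N.*

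*(ii) The demands at $(\theta,w)$ and $(\tilde\theta,\tilde w)$ satisfy*
$$(\theta-\tilde\theta)(v-\tilde v)\ge(w-\tilde w)(l-\tilde l). \tag{1}$$

*(iii) If $\tilde\theta\le\theta$ and $\tilde w\ge w$, then $\tilde l\le l$ and $\tilde v\le v$.*

**Proof.** See Appendix A. □

A *state* $s$ consists of a stock $k>0$, numbers $\theta_i$ and bundles $(c_i,l_i)$ with two properties. Labor $L=m-\sum_il_i$ is positive, and each bundle is the demand at $(\theta_i,w)$, where $w=f_L(k,L)$. The stock carried over is $y=f(k,L)-\sum_ic_i$.

We allow $\theta_i=0$, meaning that consumer $i$ receives $(0,0)$ and is left out of utility sums. States that we compare always have the same such consumers. Write $s\preceq\tilde s$ if $\tilde w\ge w$ and $\tilde\theta_i\le\theta_i$ for all $i$.

**Lemma 2.** *Any two states satisfy*
$$\tilde y-y\ge\tilde R(\tilde k-k)+\sum_i\tilde\theta_i(v_i-\tilde v_i). \tag{2}$$
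*If $s\preceq\tilde s$, then $\tilde l_i\le l_i$, $\tilde v_i\le v_i$, $\tilde k\ge k$ and $\tilde y\ge y$. If in addition $\tilde w>w$, then $\tilde k>k$.*

**Proof.** Concavity of $f$ gives
$$\tilde y-y\ge\tilde R(\tilde k-k)+\sum_i[(c_i+\tilde wl_i)-(\tilde c_i+\tilde w\tilde l_i)].$$
By optimality of $(\tilde c_i,\tilde l_i)$, each bracket is at least $\tilde\theta_i(v_i-\tilde v_i)$. If $s\preceq\tilde s$, Lemma 1(iii) gives $\tilde L\ge L$, while $\tilde w\ge w$ gives $\tilde x\ge x$. The claims follow from $k=xL$ and (2). □

### 3.2. Supporting prices

**Lemma 3.** *Along a solution of (P), $k_t>0$, $L_t>0$ and the resource constraints bind. There is a positive sequence $(\theta_t)$ with*
$$\theta_t=\beta R_t\theta_{t-1}\qquad(t\ge1) \tag{3}$$
*such that the date-$t$ allocation is a state $s_t$, with $\theta_{i,t}=\lambda_i(\beta_i/\beta)^t\theta_t$ and $y_t=k_{t+1}$.*

**Proof.** See Appendix A. □

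Let $e_{i,t}=c_{i,t}+w_tl_{i,t}$, and let $\bar v$ be an upper bound on feasible utility levels. Comparing the demand with $(\varepsilon,\varepsilon)$ gives
$$e_{i,t}\le\varepsilon(1+w_t)+\theta_{i,t}[\bar v-u^i(\varepsilon,\varepsilon)],\qquad0<\varepsilon\le1. \tag{4}$$
Suppose $\theta_{i,t}\to0$ along dates at which $w_t$ is bounded away from zero. Then (4) gives $l_{i,t}\to0$. This keeps $L_t$ away from zero and $w_t$ bounded, so (4) also gives $c_{i,t}\to0$.

Whenever the required demands exist, let $S(\theta)$ be the state with wage $\bar w$, with $\theta_i=\lambda_i\theta$ on $I_1$ and with $\theta_i=0$ on $I_2$. Let $K(\theta)=\bar xL$ be its capital, let $Y(\theta)$ be the stock it carries over, and put $\Phi=Y-K$. For $\tilde\theta\le\theta$, Lemma 2 gives
$$\Phi(\tilde\theta)-\Phi(\theta)\ge(\beta^{-1}-1)\bar x\sum_{I_1}(l_i-\tilde l_i)+\tilde\theta\sum_{I_1}\lambda_i(v_i-\tilde v_i), \tag{5}$$
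and every difference on the right is nonnegative.

## 4. Dynamic equilibrium properties

### 4.1. Convergence

The first result extends the constant-returns case of Proposition 11 in LNV. It uses neither N nor B.

**Proposition 1.** *Along a solution of (P), $s_t\to S(\theta^s)$ for some $\theta^s>0$. In particular $k_t\to k^s>0$, $\beta R_t\to1$, and the bundles of the impatient consumers tend to zero. Some patient consumer $j$ has a strictly positive limit bundle.*

**Proof.** *Step 1: $\theta_t$ is bounded above.* Let $A$ bound consumption. Comparing a patient consumer's demand with $(A+1,1)$ gives
$$\lambda_i\theta_t[u^i(A+1,1)-u^i(A,1)]\le A+1+w_t.$$
By (3), $\theta_t>\theta_{t-1}$ only if $w_t<\bar w$. The claim follows.

*Step 2: $\theta_t$ is bounded away from zero.* Choose $\varepsilon>0$ with
$$f(\bar x(m-\varepsilon),m-\varepsilon)-\varepsilon>(\bar x+\varepsilon)m.$$
By (4) there is $\theta_*\in(0,\theta_0)$ such that total consumption and total leisure are below $\varepsilon$ whenever $\theta_t<\theta_*$ and $w_t\ge\bar w$. At such a date $k_t\ge\bar x(m-\varepsilon)$, so $k_{t+1}>(\bar x+\varepsilon)m$. Hence $w_{t+1}>\bar w$ and $\theta_{t+1}\le\beta f_k(\bar x+\varepsilon,1)\theta_t$, so the next date is of the same kind.

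The first date with $\theta_t<\theta_*$, if there is one, has $w_t>\bar w$. It follows that $\theta_t\to0$ and that all bundles tend to zero, while $k_t>\bar xm$. From such a stock the planner can give everyone $(\varepsilon/m,\varepsilon/m)$ forever. This contradicts optimality.

*Step 3: convergence.* By (3) and Steps 1 and 2, $R_t$ is bounded, so $x_t$ and $w_t$ are bounded away from zero. The impatient bundles then tend to zero, $\liminf L_t\ge1$, and $x_t$ is bounded. Every limit point of $(s_t)$ is therefore a state with $\theta_i=0$ on $I_2$.

Let $\theta^+=\limsup\theta_t$ and $\theta^-=\liminf\theta_t$. Take dates along which $\theta_t\to\theta^+$, $s_t\to s$ and $s_{t+1}\to\tilde s$. By (3), $w\le\bar w\le\tilde w$, and so $s\preceq S(\theta^+)\preceq\tilde s$. Lemma 2 gives
$$Y(\theta^+)\ge y=\tilde k\ge K(\theta^+).$$
Thus $\Phi(\theta^+)\ge0$, and symmetrically $\Phi(\theta^-)\le0$.

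By (5), $S(\theta^+)$ and $S(\theta^-)$ have the same bundles, and $\Phi(\theta^\pm)=0$. Their total consumption is $(f(\bar x,1)-\bar x)L>0$, so some consumer $j$ has a positive bundle. Since $\lambda_j\theta^\pm=1/u^j_c$, we get $\theta^+=\theta^-=:\theta^s$. Now (3) gives $w_t\to\bar w$, and the only limit point is $S(\theta^s)$. □

Near the limit bundle of consumer $j$, the marginal utility $u^j_c$ is a $C^1$ function of $(v_j,l_j)$. Hence, for states $s\preceq\tilde s$ near the limit,
$$\log(\theta_j/\tilde\theta_j)\le M[(v_j-\tilde v_j)+(l_j-\tilde l_j)]. \tag{6}$$

### 4.2. Restrictions on optimal paths

Put
$$\rho_t=\log(\beta R_t)=\Delta\log\theta_t,\qquad P_t=\sum_{\tau\ge t}|\rho_\tau|,\qquad n_t=\sum_{I_2}l_{i,t}.$$
Fix $T$, $\underline R>1$ and $q<1$ such that $R_t\ge\underline R$ and $\beta'R_t\le q$ for $t\ge T$.

Call a date *high* if $w_t>\bar w$, or equivalently $\rho_t<0$, and *low* otherwise. A *spell* is a maximal run of consecutive high dates that begins after $T$.

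**Lemma 4.**

*(i) Every spell is finite, and $\Delta k_t>0$ at each of its dates.*

*(ii) For large $t$,*
$$P_{t+1}\le|\log(\theta_t/\theta^s)|+M\sup_{\tau>t}n_\tau.$$
*In particular $\sum_t|\rho_t|<\infty$.*

**Proof.** (i) Let $t$ belong to a spell that begins at $a$. Then $s_{a-1}\preceq s_t$ and $w_t>w_{a-1}$. Lemma 2 gives $k_t>k_{a-1}$ and, after rearrangement,
$$\Delta k_{t+1}\ge\Delta k_a+(R_t-1)(k_t-k_{a-1})+\sum_i\theta_{i,t}(v_{i,a-1}-v_{i,t}). \tag{7}$$
Every term on the right is nonnegative, and $\Delta k_a>0$. Since capital is bounded, the spell ends.

(ii) If all large dates are high, then $P_{t+1}=\log(\theta_t/\theta^s)$. Otherwise every large high date belongs to a spell. For a late spell $[a,b]$ we have
$$k_b-k_{a-1}\ge\bar x(L_b-L_{a-1})\ge\bar x(l_{j,a-1}-l_{j,b}).$$
Together with (6) and (7), this gives
$$\sum_{t=a}^b|\rho_t|=\log(\theta_{a-1}/\theta_b)\le M\Delta k_{b+1}.$$

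Next, $\theta_b\le\theta_{b+1}$ and $w_b>w_{b+1}$. By Lemma 1(iii), no patient consumer works more at $b+1$ than at $b$. Since $x_{b+1}\le\bar x<x_b$,
$$\Delta k_{b+1}\le\bar x(L_{b+1}-L_b)\le\bar x(n_b-n_{b+1}).$$

Let $b'$ be the last date of the next spell. Then $w_{b'}>w_{b+1}$, and $\theta_{i,b'}\le\theta_{i,b+1}$ on $I_2$. Hence $n_{b'}\le n_{b+1}$, and the bounds telescope:
$$\sum_{\tau>t}\rho_\tau^-\le M\sup_{\tau>t}n_\tau.$$
Finally use $|\rho_\tau|=\rho_\tau+2\rho_\tau^-$. □

**Proposition 2.** *Let $(k_t)$ be an optimal capital path.*

*(i) Under N, it has finite length.*

*(ii) Under B, at least one of $\sum_t\zeta^{-t}(\Delta k_t)^+$ and $\sum_t\zeta^{-t}(\Delta k_t)^-$ is finite. Hence $(k_t)$ is a monotone sequence plus a sequence $(b_t)$ with $\sum_t\zeta^{-t}|b_t|<\infty$.*

*(iii) Under N and B, $|k_t-k^s|\le M\gamma^t$ for some $\gamma<1$.*

**Proof.** All dates in the proof are large. We begin with three observations.

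First, $dw=-x\,dR$ gives $|w_t-\bar w|\le M|\rho_t|$. So $(w_t)$ and $(\theta_t)$ have finite length.

Second, $\theta_{i,t}\le q\theta_{i,t-1}$ on $I_2$. So (1) gives
$$\theta_{i,t-1}(\Delta v_{i,t})^+\le M|\Delta w_t|\,|\Delta l_{i,t}|,\qquad i\in I_2. \tag{8}$$

Third, we use an elementary summation rule. Suppose $a_t\ge0$ is bounded and $a_t\le pa_{t+1}+d_t$, where $0<p<1$ and $d_t\ge0$. Then $a_t\le\sum_{h\ge0}p^hd_{t+h}$. Consequently, for any $\gamma\in(0,1]$, if $\sum\gamma^{-t}d_t$ is finite, so is $\sum\gamma^{-t}a_t$.

(i) Under N, each patient consumer maximizes, over a fixed convex set, a function that is strongly concave near his limit bundle. His demand is therefore Lipschitz in $(\theta,w)$ near the limit, whether or not $l_i\le1$ binds. So $(e_{i,t})$ has finite length for $i\in I_1$.

For $i\in I_2$, optimality at date $t$ and (8) give
$$\Delta e_{i,t}\le\theta_{i,t}\Delta v_{i,t}+|\Delta w_t|\le M|\Delta w_t|.$$
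A nonnegative sequence with summable increases has finite length, so $(e_{i,t})$ has finite length here too.

By constant returns,
$$z_t:=k_{t+1}-k_t/\beta=(R_t-1/\beta)k_t+mw_t-\sum_ie_{i,t},$$
so $(z_t)$ has finite length. Now apply the summation rule to $|\Delta k_t|\le\beta|\Delta k_{t+1}|+\beta|\Delta z_t|$.

(ii) Let $i\in I_2$. Comparison with $(0,0)$ gives
$$e_{i,t}\le\theta_{i,t}v_{i,t}\le M\theta_{i,t}\le M\zeta^t. \tag{9}$$
Hence $|\Delta l_{i,t}|\le M\theta_{i,t-1}$. By (8), $(v_{i,t})$ has finite length.

Optimality at date $t-1$ gives $e_{i,t-1}\le e_{i,t}+\theta_{i,t-1}|\Delta v_{i,t}|+|\Delta w_t|l_{i,t}$. Therefore
$$\zeta^{1-t}e_{i,t-1}\le\zeta\cdot\zeta^{-t}e_{i,t}+M(|\Delta v_{i,t}|+|\Delta w_t|),$$
and the summation rule gives $\sum\zeta^{-t}e_{i,t}<\infty$. It follows that
$$g_t:=n_{t-1}+\sum_{I_2}\theta_{i,t-1}|\Delta v_{i,t}|$$
satisfies $\sum\zeta^{-t}g_t<\infty$.

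Put $Q_t=\sum_{I_1}\lambda_iv_{i,t}$ and $\ell_t=\sum_{I_1}l_{i,t}$. Summing (1) over $I_1$ gives
$$\Delta\theta_t\,\Delta Q_t\ge\Delta w_t\,\Delta\ell_t. \tag{10}$$

*Case 1: there are infinitely many low dates.* Suppose $\Delta k_t<0$. By Lemma 4(i), $t$ is low, so $\Delta\theta_t\ge0$. We claim that $\Delta Q_t\ge0$.

If $\Delta w_t\le0$, this follows from Lemma 1(iii). If $\Delta w_t>0$, then $\Delta L_t<0$, and Lemma 1(iii) gives $\Delta n_t\le0$. So $\Delta\ell_t>0$, and the claim follows from (10).

Apply (2) with $s=s_t$ and $\tilde s=s_{t-1}$. This yields
$$(\Delta k_t)^-\le\underline R^{-1}[(\Delta k_{t+1})^-+g_t].$$
The inequality is trivial when $\Delta k_t\ge0$. The summation rule gives $\sum\zeta^{-t}(\Delta k_t)^-<\infty$.

*Case 2: all large dates are high.* Now $\Delta\theta_t<0$. If $\Delta Q_t\le0$, then (2) with $s=s_{t-1}$ and $\tilde s=s_t$ gives $\Delta k_{t+1}\ge R_t\Delta k_t-g_t$.

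If $\Delta Q_t>0$, Lemma 1(iii) forces $\Delta w_t<0$, and then (10) forces $\Delta\ell_t>0$. Hence $\Delta k_t\le x_{t-1}\Delta L_t\le Mn_{t-1}$.

In both events,
$$(\Delta k_t)^+\le\underline R^{-1}(\Delta k_{t+1})^++Mg_t,$$
so $\sum\zeta^{-t}(\Delta k_t)^+<\infty$.

For the decomposition take $b_t=\sum_{\tau>t}(\Delta k_\tau)^-$ in Case 1, and $b_t=-\sum_{\tau>t}(\Delta k_\tau)^+$ in Case 2.

(iii) Under N, $|x_t-\bar x|\le M|\rho_t|$ and the patient demands are Lipschitz. With (9), this gives
$$|k_t-K(\theta_t)|+|k_{t+1}-Y(\theta_t)|\le M(|\rho_t|+\zeta^t). \tag{11}$$
Use (11) at $t$ and at $t+1$, together with the fact that $K$ is Lipschitz. We obtain
$$|\Phi(\theta_t)|\le M(|\rho_t|+|\rho_{t+1}|+\zeta^t).$$
By (5), (6) and $\Phi(\theta^s)=0$, we also have $|\log(\theta_t/\theta^s)|\le M|\Phi(\theta_t)|$. Lemma 4(ii) now gives
$$P_{t+2}\le P_{t+1}\le M(P_t-P_{t+2}+\zeta^t).$$
Thus $P_{t+2}\le\frac{M}{M+1}P_t+\zeta^t$, and $P_t\to0$ geometrically. By (11), $|k_t-k^s|\le M(P_t+\zeta^t)$. □

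### 4.3. Characterization of optimal paths

A *two-type economy* has $m_1$ identical consumers with discount factor $\beta$ and $m_2$ identical consumers with discount factor $\beta'$. Its utilities are additively separable in consumption and leisure, and it satisfies N.

We first show that, whatever the technology, finite length is the only restriction on the tail of a path whose limit lies in the natural range.

**Proposition 3.** *Fix $m_1,m_2\ge1$, $\beta>\beta'$, $\delta$, and a technology with $F_{kk}<0$. Let $(k_t)$ be a positive sequence of finite length with limit $k^s\in(m_2\bar x,m\bar x)$. For every large $T$, $(k_t)_{t\ge T}$ is the unique optimal capital path of a two-type economy with these data. If $\kappa<\zeta$ and $\sum_t\zeta^{-t}|k_t-k^s|<\infty$, the economy can be chosen to satisfy B.*

If the technology may be chosen as well, the whole sequence can be generated.

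**Proposition 4.** *Fix $m_1,m_2\ge1$, $\beta>\beta'$ and $\delta$. Let $(k_t)$ be a positive sequence of finite length with limit $k^s>0$ and $\sup_tk_t<(m/m_2)k^s$. Then $(k_t)$ is the unique optimal capital path of a two-type economy with these data. If $\sum_t\zeta^{-t}|k_t-k^s|<\infty$, the economy can be chosen to satisfy B.*

Both propositions are proved in Appendix B. Note that two consumers suffice when the supremum of the path is less than twice its limit. We can now state the main result.

**Proposition 5.** *Let $(k_t)$ be a sequence with $k_0>0$, and fix $\beta$ and $\delta$.*

*(i) Fix also $\beta'<\beta$. The sequence is an optimal capital path of some economy satisfying N if and only if it is positive, has finite length and has a positive limit.*

*(ii) The sequence is an optimal capital path of some economy satisfying N and B if and only if it is positive and converges geometrically to a positive limit.*

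*In both cases a two-type economy can be used.*

**Proof.** Necessity follows from Lemma 3 and Propositions 1 and 2. For sufficiency apply Proposition 4 with $m_2=1$ and $m$ large. In (ii), if $|k_t-k^s|\le M\gamma^t$, choose $\beta'$ so that $\gamma<\zeta<1$. □

**Remark 2.** The weight $\zeta^{-t}$ in Proposition 2(ii) is best possible. Let positive weights $\alpha_t$ satisfy $\sup_t\zeta^t\alpha_t=\infty$. Choose increasing dates $t_1,t_2,\dots\ge1$ with $\zeta^{t_n}\alpha_{t_n}\ge2^n$. Let $k_0=2$ and $\Delta k_{t_n}=(-1/2)^n\zeta^{t_n}$, with capital unchanged at all other dates. By Proposition 4 this path is optimal in an economy satisfying B. Yet $\sum\alpha_t(\Delta k_t)^+$ and $\sum\alpha_t(\Delta k_t)^-$ both diverge.

We do not know whether finite length survives when N and B are both dropped.

**Example 1** (an untwisted turnpike). Take $m_1=m_2=1$ and a Cobb–Douglas technology whose capital exponent is small enough that $\kappa<\zeta$. Apply Proposition 3 to a constant sequence $k^s\in(\bar x,2\bar x)$. In the resulting economy the optimal path from $k^s$ is constant. Hours start above their long-run level, and the extra output exactly pays for the temporarily higher aggregate consumption.

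Appendix B shows that the example also works under decreasing returns, where every assumption of LNV holds literally. The argument in their Remark 5 shows that the *allocation* cannot be stationary. The further conclusion that $k_1\ne k^s$ does not follow.

### 4.4. Comparison with inelastic labor

Suppose now that $L_t=m$ and that utility depends on consumption alone. Assume $u^i$ is $C^2$, with $(u^i)'>0>(u^i)''$ and $(u^i)'(0+)=\infty$. Write $f(k)=f(k,m)$, $k^s=\bar xm$ and $C_t=\sum_ic_{i,t}$. Optimal paths from $k_0>0$ are interior and satisfy
$$(u^i)'(c_{i,t-1})=\beta_if'(k_t)(u^i)'(c_{i,t}).$$

**Proposition 6.** *With inelastic labor and $I_2\ne\emptyset$, an optimal path has the following properties.*

*(i) $k_t<\max\{k_{t-1},k^s\}$ for all $t\ge1$.*

*(ii) If every consumer has non-increasing absolute risk aversion, then $\Delta k_t\ge0$ implies $\Delta k_{t+1}\ge0$. So capital changes direction at most once.*

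**Proof.** We use the identity $\Delta k_{t+1}=f(k_t)-f(k_{t-1})-\Delta C_t$.

(i) If $k_t\ge\max\{k_{t-1},k^s\}$, the Euler equations give $\Delta C_t<0$, and so $k_{t+1}>k_t$. By induction capital rises forever above $k^s$. The Euler equations then drive all consumption to zero. This is not optimal, because $f(k^s)-k^s>0$ can be consumed forever.

(ii) Put $a_{i,t}=-\log(u^i)'(c_{i,t})$. Consumption is an increasing function of $a_{i,t}$ whose derivative is the risk tolerance $-(u^i)'/(u^i)''$. This function is therefore convex. Since $\Delta a_{i,t}=\log(\beta_if'(k_t))$, the inequality $\Delta k_{t+1}<0$ implies $2a_{i,t}\le a_{i,t-1}+a_{i,t+1}$ for all $i$. Hence it implies $\Delta C_{t+1}\ge\Delta C_t$.

Suppose $\Delta k_t\ge0>\Delta k_{t+1}$. Then $\Delta C_t>0$. By induction, $\Delta C_\tau\ge\Delta C_t$ and $\Delta k_{\tau+1}\le-\Delta C_t$ for all $\tau>t$. Capital would become negative, which is impossible. □

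Part (ii) extends the eventual monotonicity in Becker's (2012) example to any number of consumers and any admissible technology.

**Remark 3.** Part (ii) has no counterpart with elastic labor. Apply Proposition 3 to $k_t=k^s[1+(-\varepsilon)^{t+1}]$ with $0<\varepsilon<\kappa$. This path crosses $k^s$ in every period. Appendix B shows that the utilities of consumption and of leisure can all be chosen with non-increasing absolute risk aversion.

## Appendix A

**Proof of Lemma 1.** (i) By U2, a boundary point of $\mathbb R^2_+$ other than the origin is not a maximizer. Under N, the origin is not one either. Two distinct maximizers would be joined by an open segment of maximizers in $\mathbb R^2_{++}$, contrary to strict concavity.

An upper semicontinuous concave function with a unique maximizer has compact upper level sets (Rockafellar, 1970, Corollary 8.7.1). Changing $w$ changes the objective by a bounded amount. The upper level sets therefore remain compact, and a maximizer still exists.

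(ii) Add the two optimality inequalities. By uniqueness, (1) is strict when the bundles differ.

(iii) Suppose the bundles differ. The strict form of (1) gives $v>\tilde v$ or $l>\tilde l$, so $(c,l)\ne(0,0)$. If $(\tilde c,\tilde l)=(0,0)$ there is nothing to prove, so let both bundles be positive.

Assumption U3 has two equivalent readings. The ratio $u_l/u_c$ is nondecreasing in $c$. Also, $u_c$ is nondecreasing as $l$ increases along an indifference curve.

*Case 1: $\tilde l>l$.* Then $\tilde v<v$ and $l<1$. Choose $\hat c\in(\tilde c,c)$ with $u(\hat c,\tilde l)=v$. The first-order conditions give
$$\frac{u_l}{u_c}(\hat c,\tilde l)\ge\frac{u_l}{u_c}(\tilde c,\tilde l)\ge\tilde w\ge w=\frac{u_l}{u_c}(c,l).$$
This contradicts the strict convexity of the indifference curve.

*Case 2: $\tilde v>v$.* Then $\tilde l<l$. Choose $\hat c\in(c,\tilde c)$ with $u(\hat c,\tilde l)=v$. Then
$$1/\tilde\theta=u_c(\tilde c,\tilde l)<u_c(\hat c,\tilde l)\le u_c(c,l)=1/\theta,$$
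contrary to $\tilde\theta\le\theta$. □

**Proof of Lemma 3.** Some bundle is nonzero at some date $t_0$, since constant positive bundles are feasible. For $H\ge t_0$, the path solves the problem on dates $0,\dots,H$ with $k_{H+1}$ fixed. This terminal stock is strictly below the one reached with no consumption and no leisure. Slater's condition therefore holds, with small positive bundles.

Let $p_0,\dots,p_H\ge0$ be multipliers for the resource constraints. Each $p_t$ is positive, since otherwise more consumption would raise the Lagrangian. So the constraints bind.

If $L_t=0$, then all $l_{i,t}=1$, and U2 gives $c_{i,t}>0$. Since $f(0,0)=0$, this requires $k_t>0$. But then $F_L(k_t,0+)=\infty$ contradicts maximization of the Lagrangian. Hence $L_t>0$, and $F_k(0+,L_t)=\infty$ gives $k_t>0$.

Thus $f$ is differentiable at $(k_t,L_t)$. It follows that $p_{t-1}=p_tR_t$, and that each bundle maximizes $\lambda_i\beta_i^tu^i(c,l)-p_t(c+w_tl)$. The nonzero bundle at $t_0$ is strictly positive and determines $p_{t_0}$. The multipliers therefore do not depend on $H$. Put $\theta_t=\beta^t/p_t$. □

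## Appendix B. Construction of the economies

**Claim B.1.** *Consider a feasible path with binding constraints, positive capital and bundles in $(0,\infty)\times(0,1)$. Suppose a sequence $(\theta_t)$, bounded away from zero, satisfies (3). Suppose also that $u^i_c=1/\theta_{i,t}$ and $u^i_l=w_t/\theta_{i,t}$, with $\theta_{i,t}$ as in Lemma 3. Then the path is the unique solution of (P).*

**Proof.** Put $p_t=\beta^t/\theta_t$. By concavity, the date-$t$ welfare gain of another feasible path is at most
$$p_t[R_t(\tilde k_t-k_t)-(\tilde k_{t+1}-k_{t+1})].$$
The sum up to date $H$ telescopes and is at most $p_Hk_{H+1}$, which tends to zero. Strict concavity makes the optimal bundles unique, and they determine capital. □

**Claim B.2.** *Let $a_t$ decrease strictly to zero and let $\pi_t>0$ increase strictly to infinity. There is a $C^2$ function $\varphi$ on $(0,\infty)$ with $\varphi'>0>\varphi''$, $\varphi'(0+)=\infty$ and $\varphi'(a_t)=\pi_t$. It is bounded below if $\sum_t\pi_t(a_{t-1}-a_t)<\infty$.*

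**Proof.** The points $a_t$ are isolated in $(0,\infty)$. So the data can be interpolated by a positive $C^1$ function with negative derivative. Let $\varphi$ be a primitive of this function, and note that $\varphi(a_{t-1})-\varphi(a_t)\le\pi_t(a_{t-1}-a_t)$. □

**Proof of Proposition 3.** *Step 1: prices and aggregates.* Choose $q\in(\kappa,1)$, with $q<\zeta$ if $\kappa<\zeta$. Define
$$r_0=1,\qquad r_t=qr_{t-1}+|\Delta k_t|+|\Delta k_{t+1}|.$$
This sequence is positive and summable. Under the additional hypotheses of the proposition, $\sum\zeta^{-t}r_t<\infty$.

Define $x_t<\bar x$ by $\beta f_k(x_t,1)=e^{r_t}$, and put
$$L_t=k_t/x_t,\qquad w_t=f_L(x_t,1),\qquad C_t=f(k_t,L_t)-k_{t+1},$$
$$\theta_t=\exp\Big(-\sum_{\tau>t}r_\tau\Big),\qquad\omega_t=\theta_t\bar w/w_t\ge\theta_t.$$
Then (3) holds and $\theta_t,\omega_t\to1$. Also $L_t\to L^s\in(m_2,m)$ and $C_t\to C^s>0$.

The quantities $L_t$, $C_t$ and $\log w_t$ are $C^1$ functions of $(k_t,k_{t+1},r_t)$. The increments of these three arguments are at most $r_t/q$ in absolute value.

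The function $\log w$ depends only on $r$, and its derivative at $r=0$ is $-\kappa/(1-\kappa)$. Moreover $r_{t-1}-r_t\le(q^{-1}-1)r_t$. Since $q>\kappa$, we have $(q^{-1}-1)\kappa/(1-\kappa)<1$. Hence there are constants $M_0\ge1\ge\eta>0$ such that, for large $t$,
$$|\Delta L_t|\le M_0r_t,\qquad|\Delta C_t|\le M_0C^sr_t,\qquad\eta r_t\le\Delta\log\omega_t\le M_0r_t. \tag{B.1}$$

*Step 2: division between the types.* Choose $\sigma>2M_0$ with $\sigma\eta(m-L^s)>2M_0$. Define the totals of the two types by
$$c^1_t=C^s\theta_t^\sigma,\qquad l^1_t=(m-L^s)\omega_t^\sigma,$$
$$c^2_t=C_t-c^1_t,\qquad l^2_t=m-L_t-l^1_t.$$
Take $T$ so large that (B.1) holds for $t>T$, that $\theta_T^\sigma>1/2$, and that $M_0r_t<\log(1/\zeta)$ for $t\ge T$. Require also that the bound
$$l^2_T\le m-L_T-(m-L^s)\theta_T^\sigma \tag{B.2}$$
be less than one. This is possible because the bound tends to zero.

For $t>T$, the inequality $e^z-1\ge z$ gives
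$$\Delta c^1_t\ge\tfrac12\sigma C^sr_t>|\Delta C_t|,\qquad\Delta l^1_t\ge\tfrac12\sigma\eta(m-L^s)r_t>|\Delta L_t|.$$
So $c^2_t$ and $l^2_t$ decrease strictly from date $T$ on. They tend to zero and are therefore positive. Also $l^1_t<m-L^s<m_1$ and $l^2_t<m_2$. Finally, $\zeta^t\theta_t$ and $\zeta^t\omega_t$ decrease strictly to zero.

*Step 3: preferences.* Divide each total equally within its type. Give the patient consumers the separable utility with
$$u_c=(m_1c/C^s)^{-1/\sigma},\qquad u_l=\bar w\,\big(m_1l/(m-L^s)\big)^{-1/\sigma}.$$
It is bounded below because $\sigma>1$. Along the path, $u_c=1/\theta_t$ and $u_l=w_t/\theta_t$.

For the impatient consumers, apply Claim B.2 twice to obtain a separable utility with
$$u_c(c^2_t/m_2)=\frac1{\zeta^t\theta_t},\qquad u_l(l^2_t/m_2)=\frac{\bar w}{\zeta^t\omega_t}\qquad(t\ge T).$$
The decrements of $c^2_t$ and $l^2_t$ are $O(r_t)$. This utility is therefore bounded below if $\sum\zeta^{-t}r_t<\infty$, and can then be normalized to satisfy B.

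Assumptions U1–U3 and N hold for both types. Restart the clock at $T$ and use the weights $1$ and $\zeta^T$. Claim B.1 completes the proof. □

**Proof of Proposition 4.** *Step 1: technology.* Choose $\bar x$ with $\sup_tk_t/m<\bar x<k^s/m_2$. Then choose $h\in(0,1)$ with $\sup_tk_t<\bar x(m-h)$. Put $\underline x=\inf_tk_t/m$, so that $0<\underline x<\bar x$.

Take $G$ satisfying F1, F2 and $G_{kk}<0$, such that
$$G_k(\bar x,1)+1-\delta=1/\beta,\qquad G_k(\underline x,1)+1-\delta<1/\beta'.$$
For instance, let $G(0,1)=0$ and let $G_k(\cdot,1)$ be a $C^1$ function with negative derivative that meets these conditions and is proportional to $x^{-1/2}$ near zero and near infinity.

Set $F=G+WL$, where $W$ is a constant. Fix $W_0$ so large that $\kappa<\zeta$ when $W=W_0$.

*Step 2: a tail that works for every $W\ge W_0$.* Carry out Step 1 of the preceding proof at $W=W_0$, and keep the resulting $q$. The sequences $r_t$, $L_t$ and $\theta_t$ do not depend on $W$.

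Raising $W$ moves $\Delta\log w_t$ toward zero, so $\Delta\log\omega_t$ stays between its old value and $r_t$. It also replaces $\Delta C_t/C^s$ by a convex combination of its old value and $\Delta L_t/L^s$, where $L^s>1$. So (B.1) holds with the same constants for all $W\ge W_0$.

We may therefore fix $\sigma$ and $T$ independently of $W$. Take $T$ so large that $L_T<m-h$ and the bound (B.2) is less than $h/2$. Then $l^2_T<h/2<l^1_T$.

*Step 3: the initial dates.* For $t<T$, reset $L_t=m-h$. Then $\underline x<x_t<\bar x$, so $1<\beta R_t<1/\zeta$. Define $\theta_t$ for $t<T$ backward from (3). Define $w_t$, $\omega_t$, $C_t$, $c^1_t$ and $c^2_t$ by the earlier formulas.

On the dates $0,\dots,T$, the sequence $\theta_t$ is strictly increasing, $\zeta^t\theta_t$ is strictly decreasing, and $L_t$ is nonincreasing. As $W\to\infty$,
$$\omega_t\to\theta_t,\qquad c^2_t/C^s\to L_t/L^s-\theta_t^\sigma.$$
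Only finitely many dates are involved. So we can fix $W$ such that, on these dates, $\omega_t$ is strictly increasing while $\zeta^t\omega_t$ and $c^2_t$ are strictly decreasing.

Choose $0<l^1_0<\dots<l^1_{T-1}<h/2$, and put $l^2_t=h-l^1_t$ for $t<T$. Now $c^2_t$ and $l^2_t$ decrease strictly to zero from date $0$ on, and $l^2_t<1$. Construct the impatient utility from Claim B.2 as before, using all dates.

For the patient consumers, modify $u_l$ on a compact subinterval of $(0,l^1_T/m_1]$ so that $u_l(l^1_t/m_1)=\bar w/\omega_t$ for $t\le T$. These finitely many values decrease strictly in $t$. So $u_l$ can be kept $C^1$ with negative derivative. Claim B.1, with equal weights, completes the proof. □

**Details for Example 1.** Let $m_1=m_2=1$ and $F=Ak^aL^b$ with $a,b>0$ and $a+b<1$. Choose $A$ so that $\beta f_k(k^s,3/2)=1$. Put $r_t=q^t$, define $L_t$ by $\beta f_k(k^s,L_t)=e^{r_t}$, and let $w_t=f_L(k^s,L_t)$, with limit $\bar w$.

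The derivative of $\log w$ with respect to $r$ at zero is
$$-\frac{1-b}{b\,(1-\beta(1-\delta))}.$$
For $b$ close to one, its absolute value is less than $q/(1-q)$ for some $q<\zeta$. So (B.1) holds. The rest of the proof of Proposition 3 does not use constant returns.

**Details for Remark 3.** Here $\varepsilon<q$, so $r_t/q^t$ has a positive limit and $\Delta k_t=o(q^t)$. It follows that $\Delta c^2_t/q^t$ and $\Delta l^2_t/q^t$ converge. Their limits are negative, by the choice of $\sigma$.

In each application of Claim B.2, $\Delta\log\pi_t\to\log(1/\zeta)$. The chords joining successive points $(-\log\pi_t,a_t)$ therefore have slopes asymptotic to a positive multiple of $q^t$. For $T$ large, these slopes decrease strictly in $t$.

The points then lie on the graph of a convex $C^1$ function $\psi$ with $\psi'>0$. Take $\varphi'(a)=\exp(-\psi^{-1}(a))$. The risk tolerance $-\varphi'/\varphi''=\psi'\circ\psi^{-1}$ is nondecreasing. The patient utilities are isoelastic and have the same property.
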